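# Adaptive Least-Squares Non-Gaussian Component Analysis: Efficiency without Moments or Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Non-Gaussian component analysis* (NGCA) looks for the linear features of a data set that remain once independent Gaussian noise is removed. Whitening-free least-squares NGCA is known to converge at rate $n^{-1/2}$, but only in fixed dimension and only to a surrogate subspace determined by its basis functions. In this paper, we construct an affine equivariant least-squares estimator that converges to the *true* subspace with the *smallest possible asymptotic risk*. This holds for every signal density for which the subspace is identifiable, with no assumption on moments or smoothness, and in every dimension $d=o(n)$. A matching lower bound applies even to estimators that know the signal density. For some densities the optimal constant is zero, and the estimator is faster than the parametric rate. For all others, the condition $d=o(n)$ is necessary.

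## 1 Introduction

High-dimensional observations often carry their structure in a few linear features. NGCA [1] models this situation by an $m$-dimensional component with unknown distribution and an independent Gaussian remainder. Its target is the *index space* $E$ of linear forms that extract the first component.

Multi-index projection pursuit [1] turns test functions into vectors close to $E$. Sparse NGCA [2] recovers $E$ at rate $n^{-1/2}$, provided that the chosen test functions generate all of it. *Least-squares NGCA* (LSNGCA) [3] learns the test functions instead, and Shiino, Sasaki, Niu and Sugiyama [4] gave a *whitening-free* version (WF-LSNGCA). Their theorem gives the rate $n^{-1/2}$ towards the best fit in a fixed linear model. It does not identify the limit with $E$, and it gives neither the constant nor the dependence on $d$.

Other work addresses the true subspace. Bean [5] studied an estimator based on characteristic functions. Tan and Vershynin [6] find at least one direction of $E$ in polynomial time, and Goyal and Shetty [7] find all of $E$. Both assume sub-Gaussian signals whose moments differ from the Gaussian ones. For signals with independent coordinates, asymptotic normality in fixed dimension is known for cumulant-based projection pursuit [8] and for likelihood methods with prescribed densities [9], under moment conditions.

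The closest optimality results concern independent component analysis (ICA). When one source is extracted, its score is the best nonlinearity [10], and the Cramér–Rao bound for a Gaussian background is known [11]. Chen and Bickel [12] attain the efficiency bound in ICA with unknown regular densities, but ICA excludes both dependent signals and multiple Gaussian coordinates. We know of no earlier estimator proved efficient for NGCA with an unknown signal density.

**Table 1.** Guarantees for NGCA.

| Method | Recovery of the true $E$ | Signal | Optimal constant |
|---|---|---|---|
| WF-LSNGCA [4] | not shown | smooth positive density | not shown |
| Sparse NGCA [2] | if the test functions suffice | smooth density, light tails | not shown |
| Entropy method [7] | under a moment gap | sub-Gaussian | not shown |
| Cumulants [8] | under a cumulant condition | independent coordinates, high moments | no |
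| **A-LSNGCA (proposed)** | **whenever identifiable** | **any density** | **yes, for all $d=o(n)$** |

We propose *adaptive LSNGCA* (A-LSNGCA), which asymptotically loses nothing by not knowing the signal density. The statement is modelled on Stone's theorem for symmetric location [13], which also allows infinite Fisher information.

The method applies a closed-form update twice to an initial subspace, which need not be consistent. For bounded $d$, the initial subspace has a closed form too. For growing $d$ we obtain it by exhaustive search, so our improvement there is statistical and not computational. Throughout, $m$ and the signal density are fixed as $n\to\infty$.

## 2 Non-Gaussian Component Analysis

This section sets up the model and recalls the two constructions that we build on.

### 2.1 Problem Formulation

We observe i.i.d. copies $x_1,\dots,x_n$ of $x\in\mathbb R^d$. Let $m\ge1$ and $k=d-m\ge1$. We assume that, for an unknown invertible matrix $[B,N]$ and an unknown $b$, the vectors
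$$
y=B^\top(x-b)\in\mathbb R^m,\qquad z=N^\top(x-b)\in\mathbb R^k \tag{1}
$$
are independent, $z\sim\mathcal N(0,I_k)$, and $y$ has an unknown Lebesgue density $q$. The index space is $E=\mathrm{Range}(B)$. The densities $f(B^\top x)\phi_Q(x)$ of [4], where $\phi_Q$ is the $\mathcal N(0,Q)$ density, are of this form: take $N^\top QB=0$ and $N^\top QN=I$.

Call $q$ *irreducible* if no invertible affine image of $y$ has a Gaussian coordinate that is independent of its other coordinates. This is our only assumption on $q$. It is necessary for identifiability, since such a coordinate could be exchanged with a coordinate of $z$.

The error of a subspace $\widehat E$ is the $k\times m$ matrix $\Delta=\Delta(\widehat E)$ defined by
$$
\widehat E=\mathrm{Range}(B+N\Delta).
$$
If there is no such matrix, all norms of the error are set to $\infty$. Up to an affine map, the features extracted by $\widehat E$ are $y+\Delta^\top z$, so $\Delta$ measures the noise left in them.

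We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\mathbb E_n$ for a sample average, and $\|f\|_n^2=\mathbb E_n\|f\|^2$. For a vector-valued $f$, the matrix $\nabla f^\top$ has columns $\nabla f_j$. Vertical stacking is written $(A;A')$.

### 2.2 Multi-Index Projection Pursuit

Suppose that $x$ has a covariance matrix $\Sigma$. Blanchard et al. [1] observed that
$$
\mathbb E[\nabla f(x)]-\Sigma^{-1}\mathrm{Cov}(x,f(x))\in E \tag{2}
$$
for suitable test functions $f$. The subtracted term is the slope of the linear regression of $f(x)$ on $x$. Its sample version makes sense even if $\Sigma$ does not exist.

### 2.3 Whitening-Free LSNGCA

WF-LSNGCA fits a fixed linear model to the $E$-valued field $\nabla\ln p(x)-\nabla^2\ln p(x)\,x$, where $p$ is the density of $x$. It relies on least-squares score estimation [14].

Theorem 1 of [4] states that the fit is within $O_p(n^{-1/2})$ of its population counterpart. Its corollary gives $\mathcal D(\widehat E,E^*)=O_p(n^{-1/2})$. Here $E^*$ is the output of the method on infinite data, and $\mathcal D$ is the least Frobenius distance between orthonormal bases. We will replace $E^*$ by $E$, and the $O_p$ bound by an optimal limit law.

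## 3 Adaptive LSNGCA

Algorithm 1 outlines the method. Whenever a step is undefined, it returns $\{0\}$.

> **Algorithm 1 (A-LSNGCA).**
> 1. Put $t=\lceil\ln(n/d)\rceil$ and $n_0=\lceil\sqrt{nd}\,\rceil$. Split the data into batches of sizes $n_0$, $n_0$ and $n-2n_0$.
> 2. Compute an initial subspace $E_0$ from the first batch (Section 3.3).
> 3. Update $E_0$ to $E_1$ with the second batch (Section 3.2).
> 4. Update $E_1$ to $\widehat E$ with the third batch.

### 3.1 Derivation

We first define replacements for the inverse covariance and the score that exist for every $q$.

Let $\mathcal L$ be the space of affine functions on $\mathbb R^m$ that belong to $L^2(q)$. There is a unique $\omega\in\mathcal L^m$ such that
$$
\mathbb E[\omega(y)\ell(y)]=\nabla\ell\qquad(\ell\in\mathcal L).
$$
Its linear part is $\Omega=\mathbb E[\omega\omega^\top]$. If $y$ has finite variance, then $\omega(y)=\mathrm{Cov}(y)^{-1}(y-\mathbb Ey)$.

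Let $F$ be the subspace of directions $a\in\mathbb R^m$ for which some $\psi_a\in L^2(q)$ satisfies
$$
\mathbb E[\partial_af(y)]=\mathbb E[\psi_a(y)f(y)]\qquad(f\in C_c^\infty). \tag{3}
$$
This is a directional form of Huber's definition of finite Fisher information [15]. Multiplying by smooth cutoffs extends (3) to every smooth $f\in L^2(q)$ with bounded gradient. Therefore
$$
\rho_a:=\psi_a-a^\top\omega
$$
is orthogonal to $\mathcal L$.

By Lemma 1 below, the linear map $a\mapsto\rho_a$ is injective. Let the columns of $F_0$ be a basis of $F$, let $\rho$ collect the corresponding functions $\rho_a$, and put $\mathcal I=\mathbb E[\rho\rho^\top]$. Define
$$
\eta=F_0\mathcal I^{-1}\rho,\qquad V=\mathbb E[\eta\eta^\top]=F_0\mathcal I^{-1}F_0^\top, \tag{4}
$$
with $\eta=0$ and $V=0$ if $F=\{0\}$. Then $\mathbb E[\eta\rho_a]=a$ for all $a\in F$.

If $q$ has a finite Fisher information matrix $J$, then
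$$
V=(J-\Omega)^{-1}.
$$
This is always so in the additive-noise model of [4], where $q$ is a Gaussian convolution.

These objects suggest how to use (2). Take the components of a map $h:\mathbb R^m\to\mathbb R^m$, evaluated at $y$, as test functions. In the basis $B$, the resulting vectors have coordinate matrix $\mathbb E[\nabla h^\top-\omega h^\top]$, and their sampling noise outside $E$ is controlled by $\mathbb E\|h\|^2$. We therefore minimize $\mathbb E\|h\|^2$ while holding the coordinate matrix at $I_m$. The proof will show that the solution is $\eta$.

### 3.2 Estimation of $\eta$ and Update of the Subspace

Suppose that we have a current subspace $\widetilde E$ and a fresh batch. Choose a basis $\widetilde B$ of $\widetilde E$ and a shift so that $u=\widetilde B^\top x+\text{const}$ takes the values $0,e_1,\dots,e_m$ at the first $m+1$ samples. Such data-driven coordinates go back to [16]. Discard these samples, and let $\mathbb E_n$ average over the others.

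Fix a dense sequence $c_1,c_2,\dots$ in $\mathbb R^m$, and let
$$
\varphi=(\varphi_1,\dots,\varphi_t)^\top,\qquad \varphi_j(u)=e^{-\|u-c_j\|^2/2}.
$$
Let $\widehat\omega(u)=\widehat\Sigma_u^{-1}(u-\mathbb E_nu)$, where $\widehat\Sigma_u$ is the covariance of $u$ under $\mathbb E_n$. Let $\beta\in\mathbb R^{d\times t}$ be the slope in the least-squares regression of $\varphi(u)$ on $x$ with an intercept. Compute
$$
\Xi=\widetilde B\,\mathbb E_n[\nabla\varphi^\top]-\beta,\qquad
D=\mathbb E_n[\nabla\varphi^\top-\widehat\omega\varphi^\top],\qquad
S=\mathbb E_n[\varphi\varphi^\top]+t^{-1}I_t .
$$
The columns of $\Xi$ are sample versions of (2). The minimizer of $\operatorname{tr}(\alpha^\top S\alpha)$ subject to $D\alpha=I_m$ is
$$
\alpha=S^{-1}D^\top(DS^{-1}D^\top)^{-1}. \tag{5}
$$
The update returns $\mathrm{Range}(\Xi\alpha)$. It takes $O(n(d+t)^2)$ arithmetic operations.

### 3.3 Initial Subspace

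**Rule I (bounded $d$).** Let $E_0$ be the orthogonal complement of $x_2-x_1,\dots,x_{k+1}-x_1$.

**Rule II (any $d$, unknown $m$).** Let $\mathcal P_j$ consist of the distributions of the form (1) with $j$ in place of $m$ and an arbitrary density. Use the half-space distance [17],
$$
\mathrm{dist}(P,P')=\sup_{H\text{ a half-space}}|P(H)-P'(H)|.
$$
Find the least $j$ for which some member of $\mathcal P_j$ has distance less than $(d/n_0)^{1/4}$ from the empirical distribution of the first batch. Let $E_0$ be its index space, and use $j$ as $m$.

To make this choice measurable and equivariant, work in the affine coordinates determined by $x_1,\dots,x_{d+1}$. Take the first admissible member of a fixed sequence of representations (1) whose laws are dense in $\mathcal P_j$ in total variation.

With either rule, Algorithm 1 is affine equivariant. Hence the law of $\Delta(\widehat E)$ does not depend on $(B,N,b)$, and in particular not on a condition number.

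### 3.4 Theoretical Analysis

Fix $m$ and an irreducible $q$. The dimension $d$ and the parameters $(B,N,b)$ may vary with $n$. Let $C=C_n$ be any deterministic matrices with $k$ columns and $\|C\|=1$. They can select one row of the error or average over all rows.

**Theorem 1.** *Let $d/n\to0$ and $\|\Delta(E_0)\|=O_p(1)$. Then*
$$
\Big\|C\Big(\sqrt n\,\Delta(\widehat E)+\frac1{\sqrt n}\sum_{i=1}^nz_i\,\eta(y_i)^\top\Big)\Big\|\xrightarrow{p}0. \tag{6}
$$
*Rule I satisfies the condition on $E_0$ when $d$ is bounded. Rule II satisfies it whenever $d/n\to0$, and selects the true $m$ with probability tending to one.*

**Corollary 1.** *Under the conditions of Theorem 1, the error $\Delta=\Delta(\widehat E)$ has the following properties.*

1. *For all deterministic unit vectors $e=e_n\in\mathbb R^k$, we have $\sqrt n\,\Delta^\top e\Rightarrow\mathcal N(0,V)$.*
2. *If $k\to\infty$, then $(n/k)\,\Delta^\top\Delta\xrightarrow{p}V$.*
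3. *Let $d,B,N$ be fixed, with $y$ scaled so that $B^\top B=I$. Then*
$$
n\,\mathcal D(\widehat E,E)^2\Rightarrow\|(I-BB^\top)NG\|^2,
$$
*where $G$ has $k$ independent $\mathcal N(0,V)$ rows.*

*Proof.* Given the $y_i$, the rows of $n^{-1/2}\sum_iz_i\eta(y_i)^\top$ are independent $\mathcal N(0,\mathbb E_n[\eta\eta^\top])$, and $\mathbb E_n[\eta\eta^\top]\to V$. Apply (6) with $C=e^\top$ and with $C=I/\sqrt k$. For the last claim, use $\mathcal D(\widehat E,E)=\|(I-BB^\top)N\Delta\|+O(\|\Delta\|^2)$. ∎

The constant cannot be improved. Define
$$
\mathcal R_n(M)=\inf_{\check E}\ \sup_{B,N,b}\ \mathbb E\min\{M,\ n\|C\Delta(\check E)\|^2\},
$$
where the infimum is over all estimators, including those that use $q$.

**Theorem 2.** *If $d/n\to0$, then*
$$
\lim_{M\to\infty}\liminf_{n}\mathcal R_n(M)=\lim_{M\to\infty}\limsup_{n}\mathcal R_n(M)=\operatorname{tr}V,
$$
*and Algorithm 1 with Rule II attains this value. If $V\ne0$ and $d/n\not\to0$, then no estimator achieves $\|\Delta\|\xrightarrow{p}0$ uniformly in $(B,N,b)$.*

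### 3.5 Proof of Theorem 1

**Step 1.** We begin with two consequences of irreducibility. In this step, $y_1$ is the first coordinate of $y$ and $y_{-1}$ collects the others.

**Lemma 1.** *(a) If $a\in F$ and $\psi_a\in\mathcal L$, then $a=0$. In particular, $a\mapsto\rho_a$ is injective.*

*(b) The convolution of $q$ with any centered, possibly degenerate, Gaussian law is irreducible.*

*Proof.* (a) Suppose that $a\neq0$, and choose coordinates with $a=e_1$. Write $\psi_a=\sigma y_1+\ell(y_{-1})$ with $\ell$ affine. By (3), $\partial_1q=-\psi_aq$ in the sense of distributions. Hence, almost everywhere,
$$
q(y)=g(y_{-1})\exp\{-\sigma y_1^2/2-y_1\ell(y_{-1})\}
$$
for some $g$. Integrability forces $\sigma>0$. Then $y_1+\ell(y_{-1})/\sigma$ is Gaussian and independent of $y_{-1}$, a contradiction.

(b) Suppose that the convolution is reducible. In suitable affine coordinates, the characteristic function $\widehat q$ satisfies $\widehat q(s)e^{-s^\top\Lambda s/2}=e^{-s_1^2/2}\chi(s_{-1})$. Thus
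$$
\widehat q(s)=\exp\{-\sigma s_1^2/2-s_1w^\top s_{-1}\}\,\chi_1(s_{-1})
$$
with real $\sigma$ and $w$. The Riemann–Lebesgue lemma at $s_{-1}=0$ gives $\sigma>0$. Completing the square writes $\widehat q$ as a Gaussian function of $s_1+w^\top s_{-1}/\sigma$ times a function of $s_{-1}$. So $q$ is reducible. ∎

**Step 2.** Next, we show that linear regression needs no moments and that the basis functions leave no approximation error.

**Lemma 2.** *For an i.i.d. sample from $q$, almost surely $\|\widehat\omega-\omega\|_n\to0$, and the least-squares affine fit to $\eta$ tends to zero in $\|\cdot\|_n$.*

*Proof.* Fix $g\in L^2(q)$ and $v\in\mathbb R^m$. Let $\ell_n$ minimize
$$
R_n(\ell)=\mathbb E_n[(g-\ell)^2]-2v^\top\nabla\ell
$$
over all affine $\ell$. The population objective $R$ is infinite outside $\mathcal L$ and has a minimizer $\ell_*\in\mathcal L$.

For a large integer $r$, the quadratic form $\mathbb E_n[\ell^2\mathbf 1_{\|y\|\le r}]$ converges almost surely to a positive definite form in the coefficients of $\ell$. Since $R_n(\ell_n)\le R_n(0)=O(1)$, the coefficients of $\ell_n$ are bounded.

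Consider a subsequence on which $\ell_n\to\ell_\infty$. Restrict the squared term to $\|y\|\le r$, apply the strong law, and let $r\to\infty$. This gives $\liminf R_n(\ell_n)\ge R(\ell_\infty)\ge R(\ell_*)$. Also $R_n(\ell_*)\to R(\ell_*)$. Consequently
$$
\|\ell_n-\ell_*\|_n^2=R_n(\ell_*)-R_n(\ell_n)\to0.
$$
The choice $(g,v)=(0,e_j)$ gives the first claim. The choice $(\eta_j,0)$ gives the second, because $\eta_j\perp\mathcal L$. ∎

**Lemma 3.** *Let $T$ be invertible, $c\in\mathbb R^m$ and $\epsilon>0$. There is a map $h$, whose components are finite linear combinations of the functions $\varphi_j(T\cdot+c)$, $j\ge1$, such that*
$$
\mathbb E\|h-\eta\|^2\le\epsilon^2,\qquad\|\mathbb E[\nabla h^\top-\omega h^\top]-I_m\|\le\epsilon .
$$

*Proof.* Consider the subspace of $\mathbb R^m\times L^2(q)$ formed by the pairs $(\mathbb E[\nabla f-\omega f],f)$, where $f$ is such a linear combination. Let $(a,-g)$ be orthogonal to it. Then the tempered distribution
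$$
f\mapsto\mathbb E[\partial_af-(g+a^\top\omega)f]
$$
annihilates a dense set of translates of a Gaussian function. Its convolution with that function therefore vanishes. Taking Fourier transforms shows that the distribution is zero.

Thus $a\in F$ and $g=\rho_a$. The inner product of $(a,-\rho_a)$ with $(e_j,\eta_j)$ is $a_j-\mathbb E[\eta_j\rho_a]=0$. Hence every $(e_j,\eta_j)$ lies in the closure of the subspace. ∎

**Step 3.** Steps 3–5 analyze one update. Let $\nu$ be the original ratio $n/d$. In these steps, $n$ denotes the number of samples averaged in the update, so $t=\lceil\ln\nu\rceil$ and $k/n=O(\nu^{-1/2})$. Call a quantity *negligible* if it is $O_p(\nu^{-\kappa})$ for some $\kappa>0$. Multiplication by a power of $t$ preserves negligibility.

By equivariance of the update, we may take $x=(y;z)$. Put $\Theta=\Delta(\widetilde E)$ and suppose that $\|\Theta\|=O_p(1)$. The algorithm's coordinates have the form $T(y+\Theta^\top z)+c$. From now on we use
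$$
u=y+\Theta^\top z,\qquad\widetilde B=(I;\Theta),
$$
and write $\varphi$ for $\varphi(T\cdot+c)$. This leaves $\Xi$ and $S$ unchanged and multiplies $D$ on the left by an invertible matrix, so the output is the same.

For bounded $\Theta$, the laws $q*\mathcal N(0,\Theta^\top\Theta)$ lie in a weakly compact family of absolutely continuous laws. The $m+1$ discarded points are therefore tight, and the volume of their simplex is bounded away from zero in probability. Thus $T$, $T^{-1}$ and $c$ are $O_p(1)$.

The triple $(\Theta,T,c)$ is independent of the remaining samples. By conditioning, it suffices to treat deterministic sequences with $\Theta,T,T^{-1},c$ bounded. Rotate $z$ so that only the first $k'=\min(k,m)$ rows of $\Theta$ can be nonzero, and call this block $\Theta'$. The rotation preserves $\|C\|$. Passing to subsequences, we may assume that $k'$ is constant and that $\Theta',T,c$ converge. The $\varphi_j$ and their first two derivatives are then uniformly bounded.

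Let $\alpha_0$ be (5) computed with $y$ in place of $u$. It depends on the $y_i$ only.

**Lemma 4.** *With probability tending to one, $\alpha$ and $\alpha_0$ exist. Moreover:*

*(a) $\|\alpha\|=O_p(\sqrt t)$;*

*(b) $\|\alpha_0^\top\varphi(y)-\eta(y)\|_n\xrightarrow{p}0$;*

*(c) if $\|\Theta\|$ is negligible, so is $\|\alpha-\alpha_0\|$.*

*Proof.* Let $u^\circ$ be $u$ with $\Theta'$ replaced by its limit, and let $\delta\to0$ be the distance from $\Theta'$ to this limit. The law of $u^\circ$ is fixed, and it is irreducible by Lemma 1(b). We mark its associated objects by $\circ$.

Let $U$ and $U^\circ$ be the centered data matrices of $u$ and $u^\circ$, divided by $\sqrt n$. The values of $\widehat\omega$ are the columns of $\sqrt n\,U^+$, where $+$ denotes the pseudoinverse. We have $\|U-U^\circ\|=O_p(\delta)$, and Lemma 2 gives $\|U^{\circ+}\|=O_p(1)$. Hence $\|U^+\|=O_p(1)$ as well. The identity [18]
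$$
U^+-U^{\circ+}=-U^+(U-U^\circ)U^{\circ+}+(U^\top U)^{-1}(U-U^\circ)^\top(I-U^\circ U^{\circ+})
$$
now yields
$$
\|\widehat\omega\|_n=O_p(1),\qquad\|\widehat\omega(u)-\widehat\omega^\circ(u^\circ)\|_n=O_p(\delta). \tag{7}
$$

(a) Apply Lemma 3 to the law of $u^\circ$, the limits of $T$ and $c$, and some $\epsilon<1$. Let $\alpha^\epsilon$ be the coefficient matrix of $h$, padded with zeros to $t$ rows. It involves a fixed finite set of basis functions. By (7), Lemma 2, dominated convergence and the law of large numbers,
$$
D\alpha^\epsilon\xrightarrow{p}\mathbb E[(\nabla h^\top-\omega^\circ h^\top)(u^\circ)],\qquad
\operatorname{tr}(\alpha^{\epsilon\top}S\alpha^\epsilon)\xrightarrow{p}\mathbb E\|h(u^\circ)\|^2 .
$$
So, with probability tending to one, $D$ has rank $m$ and $\alpha^\epsilon(D\alpha^\epsilon)^{-1}$ is feasible. Since $\epsilon$ is arbitrary, the minimality of $\alpha$ gives
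$$
\|\alpha^\top\varphi\|_n^2+t^{-1}\|\alpha\|^2=\operatorname{tr}(\alpha^\top S\alpha)\le\operatorname{tr}V^\circ+o_p(1). \tag{8}
$$
This proves (a). The case $\Theta=0$ gives (8) for $\alpha_0$, with $V^\circ=V$.

(b) Put $\widehat h=\alpha_0^\top\varphi(y)$. For $a\in F$, each coordinate of $\partial_a\varphi-\psi_a\varphi$ has mean zero by (3) and uniformly bounded variance. Its sample average, as a vector, thus has norm $O_p(\sqrt{t/n})$. The constraint on $\alpha_0$, Lemma 2 and (8) give
$$
a^\top=\mathbb E_n[\partial_a\widehat h^\top-a^\top\widehat\omega\,\widehat h^\top]
=\mathbb E_n[\rho_a\widehat h^\top]+O_p(t/\sqrt n)+o_p(1).
$$
By (4), $\mathbb E_n[\eta\widehat h^\top]\xrightarrow{p}V$. Using (8) once more,
$$
\|\widehat h-\eta\|_n^2\le\operatorname{tr}V-2\operatorname{tr}V+\operatorname{tr}V+o_p(1)=o_p(1).
$$

(c) Here $u^\circ=y$. Let $S_0,D_0$ be the matrices defining $\alpha_0$. The derivative bounds and (7) give
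$$
\|S-S_0\|=O_p(t\|\Theta\|),\qquad\|D-D_0\|=O_p(\sqrt t\,\|\Theta\|).
$$
The factors in (5) satisfy $\|S^{-1}\|_{\rm op}\le t$, $\|D\|=O_p(\sqrt t)$ and $(DS^{-1}D^\top)^{-1}=\alpha^\top S\alpha=O_p(1)$. The same holds with subscript $0$. Applying $A^{-1}-A_0^{-1}=A^{-1}(A_0-A)A_0^{-1}$ to both inverses bounds $\|\alpha-\alpha_0\|$ by a power of $t$ times $O_p(\|\Theta\|)$. ∎

**Step 4.** We now expand $\Xi_z$, the last $k$ rows of $\Xi$.

Let $Y,Z,\Phi,\Phi_0$ have rows $y_i^\top,z_i^\top,\varphi(u_i)^\top,\varphi(y_i)^\top$. Split $Z=[Z',Z'']$ into $k'$ and $k''=k-k'$ columns, and put $W=[\mathbf 1,Y,Z']$. Let $P_Y$ and $P_W$ project onto the orthogonal complements of the column spaces of $[\mathbf 1,Y]$ and $W$. The matrix $\Phi$ is a function of $W$, and
$$
\|\Phi\|,\|\Phi_0\|\le\sqrt{nt},\qquad\|\Phi-\Phi_0\|=O_p(\sqrt{nt}\,\|\Theta\|).
$$
We repeatedly use the following fact. If $G$ is a standard Gaussian matrix independent of $A$, and $C$ is deterministic, then
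$$
\mathbb E\big[\|CG^\top A\|^2\mid A\big]=\|C\|^2\|A\|^2. \tag{9}
$$

**Lemma 5.** *With $\epsilon_n=\sqrt t\,(\|\Theta\|+\sqrt{k/n})$,*
$$
\big\|C\big(\sqrt n\,\Xi_z+n^{-1/2}Z^\top P_Y\Phi_0\big)\big\|=O_p(\epsilon_n).
$$

*Proof.* Put $A'=Z'^\top P_YZ'/n$ and $A''=Z''^\top P_WZ''/n$. These are normalized Wishart matrices with $n-O(1)$ degrees of freedom. Hence [19, Theorem 4.6.1]
$$
\|A'^{-1}-I\|_{\rm op}=O_p(n^{-1/2}),\qquad\|A''^{-1}-I\|_{\rm op}=O_p(\sqrt{k/n}).
$$
The normal equations give the blocks of $\beta$ belonging to $Z''$ and $Z'$:
$$
\beta''=A''^{-1}Z''^\top P_W\Phi/n,\qquad
\beta'=A'^{-1}Z'^\top P_Y(\Phi-Z''\beta'')/n .
$$
The corresponding blocks of $\Xi_z$ are $-\beta''$ and $\Theta'\mathbb E_n[\nabla\varphi^\top]-\beta'$. If $k''=0$, omit all terms containing $Z''$.

*The last $k''$ rows.* Before multiplication by $C$, the remainder is
$$
R''=-n^{-1/2}(A''^{-1}-I)Z''^\top P_W\Phi-n^{-1/2}Z''^\top(P_W\Phi-P_Y\Phi_0).
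$$
The matrix $P_Y-P_W$ projects onto the columns of $P_YZ'$. By (9),
$$
\|(P_Y-P_W)\Phi_0\|=\|(nA')^{-1/2}Z'^\top P_Y\Phi_0\|=O_p(\sqrt t).
$$
Thus $\|P_W\Phi-P_Y\Phi_0\|=O_p(\sqrt{nt}\,\|\Theta\|+\sqrt t)$. Applying (9) to $Z''$ gives $\|R''\|=O_p(\sqrt{k''}\,\epsilon_n)$.

Replacing $Z''$ by $Z''O^\top$, with $O$ orthogonal, changes $R''$ into $OR''$. So the law of $R''$ is invariant under left rotations. For the block $C''$ of $C$ acting on these rows,
$$
\mathbb E\big[\|C''R''\|^2\mid R''^\top R''\big]=\|C''\|^2\|R''\|^2/k''.
$$
Hence $\|C''R''\|=O_p(\epsilon_n)$.

*The first $k'$ rows.* By (9), $\|\beta''\|=O_p(\sqrt{tk/n})$. Given $W$, the matrix $Z'^\top P_YZ''$ is independent of $P_WZ''$, because $P_WP_YZ'=0$. It is therefore conditionally independent of $\beta''$. Given $W$ and $\beta''$, the term $A'^{-1}Z'^\top P_YZ''\beta''/n$ has mean squared norm $\operatorname{tr}(A'^{-1})\|\beta''\|^2/n$. This term is thus $O_p(\epsilon_n/\sqrt n)$.

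For the other part of $\beta'$, write
$$
Z'^\top P_Y\Phi=Z'^\top P_Y\Phi_0+Z'^\top(\Phi-\Phi_0)-Z'^\top(I-P_Y)(\Phi-\Phi_0).
$$

- The first term is $O_p(\sqrt{nt})$ by (9).
- The second is a sum of i.i.d. matrices with second moment $O(t\|\Theta\|^2)$. By Gaussian integration by parts, its mean is $n\Theta'\mathbb E[\nabla\varphi(u)^\top]$.
- The third is $O_p(\sqrt{nt}\,\|\Theta\|)$, because $\|(I-P_Y)Z'\|=O_p(1)$.

Also $\Theta'(\mathbb E_n-\mathbb E)[\nabla\varphi^\top]=O_p(\sqrt{t/n}\,\|\Theta\|)$. Multiplying by $A'^{-1}/n$ therefore gives
$$
\beta'=\Theta'\mathbb E_n[\nabla\varphi^\top]+Z'^\top P_Y\Phi_0/n+O_p(\epsilon_n/\sqrt n),
$$
which is the claim for these rows. ∎

**Step 5.** We combine the two lemmas. Write $\Xi\alpha=(\widehat B_y;\widehat B_z)$. Lemma 5 with $C=I/\sqrt k$, together with (9) and Lemma 4(a), gives
$$
\|\widehat B_z\|=O_p(t\sqrt{k/n})=o_p(1).
$$

To control $\widehat B_y$, put $K=\mathbb E_n[\widehat\omega\,x^\top]=[K_y,K_z]$. By (7),
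$$
\|K_z\|\le\|\widehat\omega\|_n\|Z\|_{\rm op}/\sqrt n=O_p(1).
$$
Since $K\widetilde B=\mathbb E_n[\widehat\omega u^\top]=I$, we have $K_y=I-K_z\Theta$. The function $\widehat\omega$ is affine in $x$ and has sample mean zero, so the normal equations give $K\beta=\mathbb E_n[\widehat\omega\varphi^\top]$. Hence $K\Xi=D$ and $K\Xi\alpha=I$, that is,
$$
(I-K_z\Theta)\widehat B_y=I-K_z\widehat B_z .
$$
With probability tending to one, $\widehat B_y$ is therefore invertible, and the error of the updated subspace is
$$
\widehat B_z\widehat B_y^{-1}=\widehat B_z(I-K_z\widehat B_z)^{-1}(I-K_z\Theta). \tag{10}
$$

For the first update, (10) gives $\|\Delta(E_1)\|=O_p(t\nu^{-1/4})$. In the second update we may consequently assume $\|\Theta\|\le\nu^{-1/5}$. Then $\epsilon_n$ is negligible, and Lemma 5, Lemma 4(a,c) and (9) yield
$$
\sqrt n\,C\widehat B_z=-n^{-1/2}CZ^\top P_Y\Phi_0\alpha_0+o_p(1).
$$
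Let $H$ have rows $\eta(y_i)^\top$. By Lemma 4(b) and Lemma 2,
$$
\|P_Y\Phi_0\alpha_0-H\|\le\|\Phi_0\alpha_0-H\|+\|(I-P_Y)H\|=o_p(\sqrt n).
$$
This difference depends on $Y$ only. So (9) gives
$$
\sqrt n\,C\widehat B_z=-n^{-1/2}CZ^\top H+o_p(1).
$$
The last two factors in (10) tend to $I$, which proves (6) for the samples averaged in the last update. These form a fraction $1-o(1)$ of the data. The omitted terms $Cz_i\eta(y_i)^\top$ are independent and centered, with second moment $\operatorname{tr}V$. Hence (6) holds for the full sample.

**Step 6.** It remains to check the two initial rules.

For Rule I, $\Delta(E_0)$ is the almost surely unique solution of
$$
\Delta^\top(z_i-z_1)=-(y_i-y_1),\qquad i=2,\dots,k+1.
$$
Its law depends only on $q$ and $k$, so it is tight when $d$ is bounded.

For Rule II, let $P$ be the true law. Half-spaces have VC dimension $d+1$, so the empirical distribution is within $O_p(\sqrt{d/n_0})$ of $P$ [19, Theorem 8.3.23]. With probability tending to one, the selected $j$ is at most $m$, and the selected law is within $2(d/n_0)^{1/4}$ of $P$. The next lemma finishes the proof.

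**Lemma 6.** *Let $\widetilde P_n\in\mathcal P_{j_n}$ have index space $\widetilde E_n$, with $j_n\le m$ and $\mathrm{dist}(\widetilde P_n,P)\to0$. Then $j_n=m$ eventually, and $\|\Delta(\widetilde E_n)\|\to0$.*

*Proof.* Take $x=(y;z)$. Rotate $z$ so that the forms in $\widetilde E_n$ involve only $w=(y;z')$, where $z'$ consists of the first $k'=\min(k,m)$ noise coordinates. Along a subsequence, $k'$ and $j_n$ are constant, and there are orthogonal matrices $[O_n,O_n']\to[O,O']$ of size $m+k'$ with $\mathrm{Range}(O_n)=\widetilde E_n$.

By the Cramér–Wold theorem, the law of $w$ under $\widetilde P_n$ converges to its law under $P$. Under $\widetilde P_n$, model (1) gives
$$
O_n'^\top w=A_nO_n^\top w+g_n+H_n\zeta,
$$
where $\zeta$ is standard Gaussian and independent of $O_n^\top w$, and $H_n$ is square.

The coefficients $(A_n,g_n,H_n)$ are bounded. Otherwise, dividing by their norm and passing to a limit would give a nonzero affine function of $(O^\top w,\zeta)$ that vanishes almost surely. This is impossible, because that pair has a density.

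Along a further subsequence, the same representation therefore holds in law under $P$, with limits $(A,g,H)$. The matrix $H$ is invertible because $w$ has a density. For $a=(a_y;a_z)\in\mathrm{Range}(O')$, Gaussian integration by parts gives
$$
\mathbb E[\partial_{a_y}f(y)]=\mathbb E[\ell(w)f(y)]\quad(f\in C_c^\infty),\qquad
\ell(w)=a^\top O'(HH^\top)^{-1}(O'^\top w-AO^\top w-g).
$$
The function $\ell$ is affine and square-integrable, so $\psi_{a_y}=\mathbb E[\ell(w)\mid y]\in\mathcal L$. Lemma 1(a) gives $a_y=0$.

Thus $E\subset\mathrm{Range}(O)$, and equality follows from $j_n\le m$. Every subsequence has a further subsequence with this limit, which proves the lemma and Theorem 1. ∎

### 3.6 Proof of Theorem 2

By equivariance, the risk of Algorithm 1 is the same for all $(B,N,b)$. By (6), its upper limit is at most $\mathbb E\|Cz\eta(y)^\top\|^2=\operatorname{tr}V$. For the lower bound we may assume $F\ne\{0\}$.

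**Step 1.** We first treat $k=1$. Let $\phi$ be the standard normal density. For $\theta\in F$, define the density
$$
p_\theta(v,s)=q(v+\theta s)\,\phi\big(s-\theta^\top\omega(v+\theta s)\big),\qquad(v,s)\in\mathbb R^m\times\mathbb R .
$$
We claim that this family is differentiable in quadratic mean at $0$, with score $-s\rho_\theta(v)$ in direction $\theta$.

By (3), $\partial_aq=-\psi_aq$ weakly for $a\in F$. Applying the chain rule to $\sqrt{q+\epsilon}$ and letting $\epsilon\downarrow0$ gives $\partial_a\sqrt q=-\psi_a\sqrt q/2\in L^2$. So $a\mapsto\sqrt{q(\cdot+a)}$ is Lipschitz and differentiable from $F$ to $L^2$.

Consider the unitary operators
$$
\mathcal U_\theta f(v,s)=f(v+\theta s,s),\qquad\mathcal W_\theta f(v,s)=f(v,s-\theta^\top\omega(v)).
$$
Under $p_0$, both $s$ and $\omega(v)$ are square-integrable. Dominated convergence gives, in $L^2$,
$$
\mathcal U_\theta\sqrt{p_0}=(1-s\psi_\theta/2)\sqrt{p_0}+o(\|\theta\|),\qquad
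\mathcal W_\theta\sqrt{p_0}=(1+s\,\theta^\top\omega/2)\sqrt{p_0}+o(\|\theta\|).
$$
Now $\sqrt{p_\theta}=\mathcal U_\theta\mathcal W_\theta\sqrt{p_0}$, and $\mathcal U_\theta$ tends strongly to the identity. The claim follows. In the basis $F_0$, the information matrix is $\mathcal I$.

Put $L(v)=\min\{M,\|v\|^2\}$ and let $\xi\sim\mathcal N(0,V)$. We use the Bayes form of the local asymptotic minimax theorem for families differentiable in quadratic mean [20]. It gives, for each $\epsilon>0$, a finitely supported prior $\pi$ on $F$ such that
$$
\liminf_n\ \inf_{\widehat\theta}\int\mathbb E_{h/\sqrt n}\,L(\sqrt n\,\widehat\theta-h)\,\pi(dh)\ \ge\ \mathbb EL(\xi)-\epsilon. \tag{11}
$$
The infimum includes randomized estimators.

**Step 2.** We embed many copies of this family. After rotating $z$, we may assume $C^\top C=\mathrm{diag}(w_1,\dots,w_k)$. The set $\mathcal A=\{j:w_j\ge\epsilon/k\}$ has total weight at least $1-\epsilon$.

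Let $\Theta$ have rows $\theta_j^\top$, where the $\sqrt n\,\theta_j$ are i.i.d. from $\pi$ for $j\in\mathcal A$, and $\theta_j=0$ otherwise. Then $\|\Theta\|=O(\sqrt{k/n})$. Define the observation $x=(v;s)\in\mathbb R^m\times\mathbb R^k$ by
$$
y=v+\Theta^\top s,\qquad z=s-\Theta\,\omega(y).
$$
This is model (1) with $B=(I;\Theta)$ and $N=(0;I)-B\Omega\Theta^\top$.

Given an estimator $\check E$, define $\widehat\Theta$ by $\check E=\mathrm{Range}(I;\widehat\Theta)$, and put $\widehat\Theta=0$ if this is impossible. On the event $n\|C\Delta\|^2\le M$, the rows of $\Delta$ indexed by $\mathcal A$ have total squared norm at most $Mk/(\epsilon n)$. On this event, $\|\Theta^\top\Delta\|=O(k/n)$ and
$$
\widehat\Theta-\Theta=\Delta(I-\Omega\Theta^\top\Delta)^{-1}.
$$
Off this event the loss equals $M$. In both cases, concavity of $\min\{M,\cdot\}$ gives
$$
\min\{M,n\|C\Delta\|^2\}\ge(1-o(1))\sum_{j\in\mathcal A}w_j\,L\big(\sqrt n(\widehat\theta_j-\theta_j)\big), \tag{12}
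$$
with a deterministic $o(1)$.

**Step 3.** Fix $j\in\mathcal A$ and reveal the other rows $\Theta_{-j}$ to the estimator. An observation is then equivalent to
$$
v^\circ=v+\Theta_{-j}^\top s_{-j},\qquad s_j,\qquad
s_{-j}-\Theta_{-j}\,\omega(v^\circ)=z_{-j}+\Theta_{-j}\Omega\theta_js_j .
$$
The pair $(v^\circ,s_j)$ has density $p_{\theta_j}$ and is independent of $z_{-j}$.

Replace the third block by independent standard Gaussian noise. For $n$ observations, the Kullback–Leibler divergence between the original and modified laws is
$$
\tfrac n2\,\|\Theta_{-j}\Omega\theta_j\|^2\,\mathbb E[s_j^2]=O(k/n),
$$
uniformly in $j$ and $\Theta$. By Pinsker's inequality, the replacement changes bounded risks by $o(1)$. After it, the third block is only a source of randomization, so (11) applies.

Averaging (12) over the prior gives
$$
\liminf_n\mathcal R_n(M)\ge(1-\epsilon)(\mathbb EL(\xi)-\epsilon).
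$$
Letting $\epsilon\to0$ and then $M\to\infty$ proves the first assertion.

**Step 4.** Finally, suppose that $V\neq0$, that $k/n$ is bounded away from zero along a subsequence, and that some estimator is uniformly consistent. Choose $\epsilon_n\to0$ with
$$
\sup_{B,N,b}\Pr(\|\Delta\|>\epsilon_n)\le\epsilon_n .
$$
Regard it as an estimator based on $n'=\lceil(n+k)/\epsilon_n\rceil$ samples that ignores all but $n$ of them. Along the subsequence, $k/n'\to0$ and $n'\epsilon_n^2/k\to0$. Its risk with $C=I/\sqrt k$ therefore tends to zero for every $M$. This contradicts Step 3, which holds along any sequence with $k/n'\to0$. ∎

## 4 Examples

We evaluate (4) for several signals. These values are exact calculations, and no simulations are reported.

**Laplace signal.** For $m=1$ and unit variance, $J=2$ and $\Omega=1$, so $V=1$. The cumulant estimator of [8, Theorem 4.2] has limiting variance
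$$
\frac{\mathbb Ey^6-(\mathbb Ey^4)^2}{(\mathbb Ey^4-3)^2}=\frac{90-36}{9}=6 .
$$
It needs asymptotically six times as many samples for the same accuracy.

**Cauchy signal.** For the standard Cauchy law, $\mathcal L$ contains only constants. Hence $\Omega=0$, $J=1/2$ and $V=2$. The estimator is asymptotically normal and efficient although the data have no mean.

**Dependent super-Gaussian signal.** For $q(y)\propto e^{-\|y\|}$ on $\mathbb R^2$, which is dataset (b) of [4], we have $J=I/2$ and $\Omega=I/3$. Thus $V=6I$.

**Signals with jumps.** If $0\ne a\in F$, then $q$ has an absolutely continuous version on almost every line parallel to $a$. For the uniform law on a disc, this fails in every direction. It also fails for dataset (d) of [4], whose density jumps across both horizontal and vertical segments. So $V=0$ for datasets (c) and (d) of [4], and in fixed dimension
$$
\mathcal D(\widehat E,E)=o_p(n^{-1/2}).
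$$

## 5 Conclusions

Two least-squares updates turn any initial subspace with bounded error into an asymptotically minimax estimator of the true non-Gaussian index space. This holds for every irreducible signal density and all $d=o(n)$, and the affine invariant error does not depend on the conditioning of the data. We have not given finite-sample bounds that are uniform in $q$, exact rates when $V=0$, or a polynomial-time initial rule for growing $d$.
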